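# Square-Root Placement with Shared Counters in Cache Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When requests look for cached replicas by a random walk, delay is minimized by storing each content with probability proportional to the square root of its popularity. The reinforced counters of Domingues et al. reach this allocation if every content has its own tuned decrement rate. We determine how close one can get when all contents share one counter design: an arbitrary $n$-state continuous-time Markov chain that is driven by local requests and inserts content only upon a request. We use their single-domain model, with Poisson requests, many routers, unlimited search time and an average storage constraint.

For every catalogue, a TTL cache with a hyperexponential timer is within one hop of the best $n$-state counter. We then consider $C$ contents with Zipf exponent $0<\alpha\le2$, at any budget for which the square-root allocation is feasible. The number of states needed to come within a fixed factor $R>1$ of the optimal delay is bounded if $\alpha<1$. It is asymptotic to $\frac12\ln^*C$ if $\alpha=1$, to $\ln\ln C/(2\ln\frac1{\alpha-1})$ if $1<\alpha<2$, and to $\tau_R\ln C$ if $\alpha=2$, where a theta function determines $\tau_R$.

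## 1. Introduction

Information centric networks must handle very large catalogues, so their routers can afford little state and little configuration per content. Domingues, de Souza e Silva, Leão, Menasché and Towsley [1] proposed an architecture with this in mind. Requests explore a domain of cache-routers by a random walk, which needs no routing tables. Each router decides what to store by means of *reinforced counters*, which rise with local requests, fall with time, and ignore passing walks.

For long searches, the optimal placement in [1] is the square-root allocation. A reinforced counter with threshold $K$ and decrement rate $\mu$ stores a content of request rate $\lambda<\mu$ with probability $(\lambda/\mu)^{K+1}$. To obtain $\sqrt\lambda$, the rate $\mu$ must therefore be set separately for each content, according to its popularity. The architecture dispenses with routing tables, but its optimum relies on a popularity table.

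This raises three questions.

1. Can a better counter, identical for all contents, replace that table?
2. Which counter makes the best use of $n$ states?
3. How must $n$ grow with the catalogue?

We answer them in the setting where [1] derives the square-root allocation, namely one large domain with unlimited search time.

**Optimal counter.** For every catalogue and budget, we determine the least delay of an $n$-state shared counter to within one hop. A TTL cache that draws one of $n-1$ timer rates at random upon each request attains it to that accuracy (Theorem 4.4).

**Matching bounds on memory.** For Zipf catalogues with $\alpha\le2$ and a feasible square-root allocation, we find four regimes (Theorem 5.1). At $\alpha=1$, for instance, the best two-state counter loses a factor $\Theta(\ln\ln C)$, and each further state applies exactly two more logarithms. The lower bounds hold even when the counter is designed for the given catalogue.

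**A small explicit design.** If popularities span at most six decades and the square-root allocation is feasible, two bits per content suffice for a delay of at most $1.013$ times the sum of the optimal delay and one hop (Section 6).

Section 2 reviews earlier work and Section 3 describes the system. Section 4 identifies the optimal counters, Section 5 tunes them for Zipf catalogues, and Section 6 gives numerical values. Sections 7 and 8 discuss the scope of the results and conclude.

## 2. Background and Related Work

### 2.1 Square-Root Replication

The square-root allocation is due to Cohen and Shenker [2]. They and Lv et al. [3] reach it with distributed rules, such as path replication, that use information produced by the searches. Storing a copy only at the requester leads in those analyses to proportional replication, and LRU behaves similarly [4]. Dehghan et al. [5] obtain the square-root allocation in a TTL cache through per-content timers computed from known or estimated rates. Reinforced counters are also tuned per content [1, 6]. We know of no earlier bound on the memory needed when both search feedback and per-content parameters are absent.

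### 2.2 Finite Memory and Rational Approximation

The stationary law of a finite chain is a rational function of its rates. Leighton and Rivest [7] used this to bound finite-memory estimators, and Owen and Horowitz [8] to bound the sensitivity of kinetic schemes. It is our starting point too.

We borrow several further ideas. The products in Section 4 underlie the approximations of the square root by Zolotarev (see [9]) and Newman [10]. The positivity argument in Lemma 4.3 is that of Foster's reactance theorem. The case $\alpha<1$ adapts Newman's integral estimate and Ganelius's points [11], and its rate is the analogue of Vyacheslavov's rates for $x^a$ [12]. For $\alpha=2$, equally spaced zeros are extremal, as in the theory of periodic Blaschke products [13], and Appendix A uses a decomposition in the manner of Buyarov and Rakhmanov [14].

To our knowledge, the optimality of hyperexponential timers among counters and the four memory regimes are new.

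## 3. System Architecture

### 3.1 Random Walk Search

There are $C\ge2$ contents. Requests for content $c$ reach each router from outside the domain as a Poisson process of rate $\lambda_c$, where $\lambda_1\ge\dots\ge\lambda_C>0$. Put
$$\Lambda=\sum_c\lambda_c,\qquad W=\sum_c\sqrt{\lambda_c},\qquad w_c=\sqrt{\lambda_c}/W.$$

A router stores $c$ with probability $p_c$ (written $\pi_c$ in [1]), subject to $\sum_cp_c\le B$, where $0<B<C$. A miss starts a walk whose hops take mean time $1/\gamma$. In a large domain with unlimited search time, the mean delay is [1, §5.1.1]
$$D=\frac1{\gamma\Lambda}\sum_c\lambda_c\frac{1-p_c}{p_c}.\tag{1}$$
We take (1) as our model.

Call the budget *unsaturated* if $B\le W/\sqrt{\lambda_1}$. The square-root allocation $p_c=Bw_c$ is then feasible, and by Cauchy–Schwarz it is optimal. Its delay is
$$D^*=\frac{S-1}\gamma,\qquad\text{where }S=\frac{W^2}{\Lambda B}.$$

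### 3.2 Shared Counter Based Placement

An *$n$-state shared counter*, $n\ge2$, is a continuous-time Markov chain on at most $n$ states, some of which are marked as *storing*. Every router runs one copy for each content, with the same parameters.

- Upon a request from outside the domain, the state changes according to a fixed stochastic matrix.
- Between requests, the state changes at fixed rates, but never from a non-storing state to a storing one.
- Walks do not affect the state.

We assume that the stationary law is unique for every request rate $\lambda>0$. The *occupancy* $p(\lambda)$ is the stationary probability of the storing states, so $p_c=p(\lambda_c)$.

This class contains capped reinforced counters, counters with hysteresis or randomized admission, and TTL caches with phase-type timers. Timer phases count as states. The parameters may depend on $B$ and on the whole list of popularities.

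Let $D_n$ be the infimum of (1) over $n$-state shared counters that meet the budget. For an unsaturated budget, let $R_n=D_n/D^*$.

A *hyperexponential TTL* has a non-storing state $0$ and storing states $1,\dots,m$. Every request sends it to state $i\ge1$ with probability $a_i$, and to state $0$ otherwise. State $i$ expires to $0$ at rate $\mu_i$. The balance equations give
$$p(\lambda)=\sum_{i=1}^m\frac{a_i\lambda}{\lambda+\mu_i}.\tag{2}$$

## 4. Analytical Model

Throughout, $m=n-1$ and $d=2m$. We reduce the choice of a counter to the choice of $d$ points on the log-popularity axis.

### 4.1 Occupancy of an Arbitrary Counter

Let $\mathcal F_m$ be the set of functions $f(\lambda)=\lambda P(\lambda)/Q(\lambda)$, where $P$ and $Q$ are nonzero polynomials with nonnegative coefficients, $\deg P\le m-1$ and $\deg Q\le m$. This set is closed under positive scaling.

**Proposition 4.1.** *If an $n$-state shared counter meets the budget and has finite delay, its occupancy lies in $\mathcal F_m$.*

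*Proof.* By the Markov chain tree theorem [7], the stationary probability of a state is proportional to the sum, over spanning trees directed towards it, of the product of the edge rates. A tree has at most $m$ edges, and each rate is affine in $\lambda$ with nonnegative coefficients.

Since $B<C$, there is a non-storing state. A tree rooted at a storing state thus contains an edge from a non-storing state to a storing one, whose rate is a multiple of $\lambda$. Finite delay excludes $P=0$. $\square$

We measure the deviation of $f\in\mathcal F_m$ from the square root by
$$h_f(u)=\ln f(e^u)-u/2.$$
For a vector of *nodes* $v\in\mathbb R^d$, define
$$E_v(u)=\prod_{j=1}^d\Big|\tanh\frac{u-v_j}4\Big|,\qquad \varphi_v(u)=\frac{1+E_v(u)^2}{1-E_v(u)^2}.$$
Adding nodes can only decrease $E_v$ and $\varphi_v$.

**Lemma 4.2.** *For every $f\in\mathcal F_m$ there is $v\in\mathbb R^d$ such that $|\tanh(h_f/2)|\ge E_v$ on $\mathbb R$. Consequently $\cosh h_f\ge\varphi_v$.*

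*Proof.* Let $s=e^{u/2}$ and $T(s)=Q(s^2)-sP(s^2)$, a nonzero polynomial of degree at most $d$. With products taken over the complex roots $z$ of $T$,
$$\Big|\tanh\frac{h_f(u)}2\Big|=\Big|\frac{T(s)}{T(-s)}\Big|=\prod_z\frac{|s-z|}{|s+z|}\ge\prod_z\frac{\big|s-|z|\big|}{s+|z|}.$$
A root at zero contributes $1$. Any other root contributes $|\tanh((u-2\ln|z|)/4)|$. Take the numbers $2\ln|z|$ as nodes, and add arbitrary nodes until there are $d$. The last claim follows from $\cosh h=(1+\tanh^2\frac h2)/(1-\tanh^2\frac h2)$. $\square$

### 4.2 Realization by a TTL Cache

**Lemma 4.3.** *For every $v\in\mathbb R^d$ there is $f\in\mathcal F_m$ with $\cosh h_f=\varphi_v$ and $|h_f'|\le\frac12$, such that for every $\omega>0$ the function $\omega f/(1+\omega f)$ is the occupancy of an $n$-state hyperexponential TTL. In particular, $\ln\varphi_v$ is $\frac12$-Lipschitz.*

*Proof.* Let $z_j=e^{v_j/2}$. Define $P$ and $Q$ by $\prod_j(z_j+s)=Q(s^2)+sP(s^2)$, and put $f=\lambda P/Q$. Then $T(s)=\prod_j(z_j-s)$, so equality holds in the preceding proof.

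The argument $\psi(y)=\sum_j\arctan(y/z_j)$ of $\prod_j(z_j+iy)$ increases strictly from $0$ to $m\pi$ for $y>0$, and
$$\tan\psi(y)=yP(-y^2)/Q(-y^2).$$
Thus $Q$ has $m$ simple negative roots $-\nu_i$, one for each odd multiple of $\pi/2$ that $\psi$ crosses. Hence $f=\sum_ic_i\lambda/(\lambda+\nu_i)$. Each $c_i$ is positive, because $\tan\psi\to+\infty$ as $y^2\uparrow\nu_i$. Therefore $0\le\lambda f'/f\le1$ for $\lambda>0$, which gives $|h_f'|\le\frac12$.

On the real line, $f'>0$ away from the poles. The function rises from $-\infty$ to $+\infty$ between consecutive poles, and from $-\infty$ to $0$ between the largest pole and the origin. So $1+\omega f$ has $m$ distinct negative zeros $-\mu_i$, and these are all the roots of $Q+\omega\lambda P$. Partial fractions give
$$\frac{\omega f}{1+\omega f}=\sum_{i=1}^m\frac{a_i\lambda}{\lambda+\mu_i},\qquad a_i=\frac1{\omega\mu_if'(-\mu_i)}>0.$$
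Letting $\lambda\to\infty$ shows that $\sum_ia_i<1$. This is of the form (2). $\square$

### 4.3 Average Delay

Define
$$X(v)=\sum_cw_c\,\varphi_v(\ln\lambda_c),\qquad J_n=\min_{v\in\mathbb R^d}X(v)\ge1.$$
Moving a node to the nearest point of $[\ln\lambda_C,\ln\lambda_1]$ cannot increase $X$. The minimum is therefore attained with all nodes in that interval.

**Theorem 4.4 (Optimal counter).** *For every catalogue, every $0<B<C$ and every $n\ge2$,*
$$SJ_n^2-1\le\gamma D_n\le SJ_n^2,$$
*and an $n$-state hyperexponential TTL achieves the upper bound. If the budget is unsaturated, then*
$$J_n^2\le R_n\le\frac S{S-1}J_n^2.\tag{3}$$

*Proof.* For $f\in\mathcal F_m$, write $h_c=h_f(\ln\lambda_c)$ and
$$\Psi(f)=\frac1{W^2}\Big(\sum_cf(\lambda_c)\Big)\Big(\sum_c\frac{\lambda_c}{f(\lambda_c)}\Big)=\Big(\sum_cw_ce^{h_c}\Big)\Big(\sum_cw_ce^{-h_c}\Big).$$
Scaling $f$ does not change $\Psi$, so we may make the last two factors equal. Lemma 4.2 then gives
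$$\Psi(f)=\Big(\sum_cw_c\cosh h_c\Big)^2\ge J_n^2.\tag{4}$$
A counter with occupancy $p$ that meets the budget has $\gamma D+1\ge S\,\Psi(p)$. With Proposition 4.1, this proves the lower bound.

For the upper bound, apply Lemma 4.3 to optimal nodes. The inequality of arithmetic and geometric means gives $\Psi(f)\le J_n^2$. By continuity, we can choose $\omega$ so that $p=\omega f/(1+\omega f)$ uses storage exactly $B$. Then $B\le\omega\sum_cf(\lambda_c)$ and $(1-p)/p=1/(\omega f)$. Hence
$$\gamma D=\frac1{\omega\Lambda}\sum_c\frac{\lambda_c}{f(\lambda_c)}\le S\,\Psi(f)\le SJ_n^2.$$
Dividing both bounds by $S-1$ and using $J_n\ge1$ gives (3). $\square$

The state of this TTL after a request is independent of its previous state. Thus, for a given number of states, counting past requests can save at most one hop.

## 5. Parameter Tuning

We now estimate $J_n$ for Zipf catalogues. Write $\ln^{(j)}$ for the $j$-fold logarithm, and $\ln^*C$ for the least $j$ with $\ln^{(j)}C\le1$. The theta function
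$$\vartheta_4(q)=\sum_{j\in\mathbb Z}(-1)^jq^{j^2}=\prod_{j\ge1}\frac{1-q^j}{1+q^j}$$
decreases strictly from $1$ to $0$ on $(0,1)$. Let $n(R,C)$ be the least $n\ge2$ with $R_n\le R$.

**Theorem 5.1 (Four regimes).** *Fix $0<\alpha\le2$ and $R>1$. Let $\lambda_c\propto c^{-\alpha}$, and let $B=B(C)$ satisfy $0<B\le\sum_cc^{-\alpha/2}$. The following hold as $C\to\infty$.*

*(a) If $\alpha<1$, put $x_n=2\pi\sqrt{(2/\alpha-1)(n-1)}$. There is a constant $A_\alpha$ such that, for each fixed $n\ge2$,*
$$1+4x_ne^{-x_n}\le\liminf R_n\le\limsup R_n\le1+A_\alpha x_ne^{-x_n}.$$
*In particular, $n(R,C)=O(1)$.*

*(b) If $\alpha=1$, then $R_n=\Theta(\ln^{(2n-2)}C)$ for each fixed $n\ge2$, and $n(R,C)\sim\frac12\ln^*C$.*

*(c) If $1<\alpha<2$, then $R_n=\Theta(C^\eta)$ for each fixed $n\ge2$, where $1/\eta=\sum_{j=1}^{2n-2}(\alpha-1)^{-j}$. Moreover,*
$$n(R,C)\sim\frac{\ln\ln C}{2\ln\frac1{\alpha-1}}.$$

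*(d) If $\alpha=2$ and $n/\ln C\to\tau\in(0,\infty)$, then*
$$R_n\to\vartheta_4\big(e^{-2\pi^2\tau}\big)^{-4}.$$
*Hence $n(R,C)\sim\tau_R\ln C$, where $\tau_R$ is the value of $\tau$ at which this limit equals $R$.*

The proof occupies the rest of this section.

### 5.1 Common Estimates

The assumption on $B$ gives $S\ge\sum_cc^{-\alpha/2}/\sum_cc^{-\alpha}\to\infty$. By (3), $R_n=(1+o(1))J_n^2$ uniformly in $n$.

Scaling the rates only translates the nodes, so we take $\lambda_c=(C/c)^\alpha$. The log-popularities lie in $[0,L]$, where $L=\alpha\ln C$. Put $b=1/\alpha-1/2$.

By Lemma 4.3, $e^{u/2}\varphi_v(u)$ is nondecreasing. Its value $F(x)$ at $u=\alpha\ln(C/x)$ is therefore nonincreasing in $x$, and
$$\int_1^CF\le W\,X(v)\le F(1)+\int_1^CF.\tag{5}$$
For $\alpha<2$ we have $W\sim C/(\alpha b)$. Changing variables in (5) gives, uniformly in $d$ and $v$,
$$X(v)=(1+o(1))\big(I(v)+\xi e^{-bL}\varphi_v(L)\big),\qquad I(v)=\int_0^Lbe^{-bu}\varphi_v(u)\,du,\tag{6}$$
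for some $\xi\in[0,1]$. The logarithm of the integrand is $(b+\frac12)$-Lipschitz. Hence, with constants depending only on $\alpha$,
$$\max_{[0,L]}e^{-bu}\varphi_v(u)=O(I(v)),\qquad X(v)=\Theta(I(v)).\tag{7}$$

Let $\delta(u)$ be the distance from $u$ to the nearest node. Then
$$\frac{e^{\delta(u)/2}}{4d}\le\varphi_v(u)\le e^{\delta(u)/2}.\tag{8}$$
Indeed, $E_v\le\tanh(\delta/4)$ gives $\varphi_v\le\cosh(\delta/2)$. In the other direction,
$$1/\varphi_v\le1-E_v^2\le\sum_j\operatorname{sech}^2\frac{u-v_j}4\le4d\,e^{-\delta/2}.$$

Finally, $\int_0^\infty\ln\coth x\,dx=\pi^2/8$ yields
$$\int_{\mathbb R}\ln\frac1{E_v(u)}\,du=\pi^2d.\tag{9}$$

The next lemma supplies the upper bounds on $n(R,C)$ in (b) and (c).

**Lemma 5.2.** *Let $1\le\alpha<2$. Suppose that for each large $A$ we have an unbounded sequence $A=v_1<v_2<\cdots$, and that*
$$\sum_{j\ge1}v_{j+1}\exp\frac{(1-2b)v_{j+1}-(1+2b)v_j}4\longrightarrow0\quad\text{as }A\to\infty.\tag{10}$$
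*Then, for a sufficiently large fixed $A$, we have $n(R,C)\le j_C/2+O(1)$ as $C\to\infty$, where $j_C=\min\{j:v_j\ge L\}$.*

*Proof.* Choose $\varepsilon>0$ with $(1+2\varepsilon)^2<R$, and $A$ such that the sum is at most $\varepsilon$. Use the nodes $v_1,\dots,v_{j_C}$ and $L$. Add enough nodes at $0$ to make the total even and to ensure $\varphi_v\le1+\varepsilon$ on $[0,A]$. The number added is bounded independently of $C$.

On $[v_j,v_{j+1}]$ we have $\delta(u)\le\min(u-v_j,v_{j+1}-u)$. Since $b\le\frac12$, the resulting bound on $\delta/2-bu$ is largest at the midpoint. By (8), this interval contributes to $I$ at most the $j$th term of (10).

Thus $I\le1+2\varepsilon$. Also $\varphi_v(L)=1$, so (6) gives $R_n\le R$ for large $C$. $\square$

### 5.2 Special Case: $\alpha<1$

Here $b>\frac12$. Put $U=2\pi\sqrt{d/b}$, so that $bU=x_n$.

*Lower bound.* By Jensen's inequality and (9), any nodes satisfy
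$$\frac1U\int_0^Ue^{-bu}E_v^2\,du\ge\exp\Big(-\frac{bU}2-\frac{2\pi^2d}U\Big)=e^{-x_n}.$$
Since $\varphi_v\ge1+2E_v^2$, we get $I\ge1-e^{-bL}+2x_ne^{-x_n}$ once $L\ge U$. Apply (6) and square.

*Upper bound.* We use Ganelius's inequality in the form of [11, Theorem 4.2]. For each $b>0$ there is $A\ge1$ such that, for all large $d$, some positive $z_1,\dots,z_d$ satisfy
$$\max_{0\le s\le1}s^b\prod_j\Big|\frac{s-z_j}{s+z_j}\Big|\le Ae^{-\pi\sqrt{bd}}.$$
With $s=e^{-u/2}$ and $v_j=-2\ln z_j$, this reads $E_v(u)\le Ae^{-b(U-u)/2}$ for $u\ge0$.

Put $U'=U-(2/b)\ln(2A)$, which is positive for large $d$. On $[0,U']$ we have $E_v\le\frac12$, so $\varphi_v\le1+\frac83A^2e^{-b(U-u)}$. For $u\ge U'$, the Lipschitz bound gives $\varphi_v(u)\le\frac53e^{(u-U')/2}$. Therefore
$$I\le1+\frac83A^2x_ne^{-x_n}+\frac{20A^2b}{3(b-1/2)}e^{-x_n}.$$
The term $e^{-bL}\varphi_v(L)$ in (6) tends to zero because $b>\frac12$.

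For the finitely many remaining $d$, place all nodes at $0$. Then (8) bounds $I$, and we enlarge $A_\alpha$. This proves (a). $\square$

### 5.3 Special Case: $\alpha=1$

Here $b=\frac12$ and $L=\ln C$.

*Lower bounds.* Take optimal nodes $0\le v_1\le\dots\le v_d\le L$, and put $v_{d+1}=L$. Let $Y=kdJ_n$, where $k$ is a sufficiently large absolute constant. Then $Y\ge2$ and
$$e^{v_1/2}\le Y,\qquad(v_{j+1}-v_j)e^{-v_j/2}\le Y\quad(1\le j\le d).$$
The first inequality follows from (7) and (8) at $u=0$. For the second, integrate (8) over the first half of $[v_j,v_{j+1}]$, where $\delta(u)=u-v_j$, and use (7).

It follows that $v_2\le2\ln Y+Y^2\le2Y^2$. For $z\ge2Y^2$,
$$z+Ye^{z/2}\le(1+Y)e^{z/2}\le e^z.$$
By induction, $v_j\le\exp^{(j-2)}(2Y^2)$ for $2\le j\le d+1$. Hence
$$C\le\exp^{(d)}(2k^2d^2J_n^2).$$

For fixed $n$, this gives $J_n^2=\Omega(\ln^{(d)}C)$. If $R_n\le R$, it gives $\ln^*C\le d+\ln^*(2k^2d^2R)$, and so $d\ge(1-o(1))\ln^*C$.

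*Upper bounds.* For fixed $n$, write $\ell_j=\ln^{(j)}C$. Take $v_1=\ell_{d+1}$ and $v_j=2\ell_{d+2-j}$ for $2\le j\le d$.

By (8), the interval $[0,v_1]$ contributes at most $e^{v_1/2}=\sqrt{\ell_d}$ to $I$. The interval $[v_j,v_{j+1}]$, again with $v_{d+1}=L$, contributes at most $v_{j+1}e^{-v_j/2}$. This equals $2\sqrt{\ell_d}$ for $j=1$ and is at most $2$ for $j\ge2$. Hence $J_n^2=O(\ell_d)$.

For fixed $R$, apply Lemma 5.2 with $v_{j+1}=e^{v_j/4}$. The sum (10) is $\sum_je^{-v_j/4}$, which tends to zero as $A\to\infty$. For $A\ge24$ we have $v_{j+1}/8\ge e^{v_j/8}$, so $j_C\le\ln^*C+O(1)$. This proves (b). $\square$

### 5.4 Special Case: $1<\alpha<2$

Put $r=\alpha-1=(1-2b)/(1+2b)$. Note that $(1-2b)L=2r\ln C$.

*Lower bounds.* Take ordered optimal nodes in $[0,L]$, and let $y=\max_{[0,L]}(\delta(u)/2-bu)$. By (7) and (8), $e^y=O(dJ_n)$. Evaluating at $0$, at the midpoints between nodes, and at $L$ gives
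$$v_1\le2y,\qquad(1-2b)v_{j+1}\le(1+2b)v_j+4y,\qquad(1-2b)L\le v_d+2y.$$
In terms of $t_j=v_j+2y$, these inequalities become
$$t_1\le4y,\qquad t_{j+1}\le t_j/r+4y,\qquad2r\ln C\le t_d.\tag{11}$$
Thus $2r\ln C\le4y\sum_{j=0}^{d-1}r^{-j}$, that is, $2y\ge\eta\ln C$. Consequently $J_n^2=\Omega(C^\eta/d^2)$, uniformly in $n$.

Since $\eta\ge(1-r)r^d$, the condition $R_n\le R$ forces $r^d\ln C=O(\ln d)$. This gives $d\ge(1-o(1))\ln\ln C/\ln(1/r)$.

*Upper bounds.* For fixed $n$, take $y=\frac\eta2\ln C$ and define the nodes by equality in (11). They are increasing and lie in $[0,L]$. On this interval, $\delta/2-bu$ has maximum $y$ and consists of $2d$ linear pieces, each with slope at least $\frac12-b$ in absolute value. By (8), $I=O(de^y)$, so $J_n^2=O(C^\eta)$.

For fixed $R$, apply Lemma 5.2 with $v_{j+1}=\beta v_j$, where $1<\beta<1/r$. The terms of (10) are $\beta v_je^{-kv_j}$ for a constant $k>0$, so the hypothesis holds. Moreover $j_C=\ln L/\ln\beta+O(1)$. Letting $\beta\uparrow1/r$ proves (c). $\square$

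### 5.5 Special Case: $\alpha=2$

Here $L=2\ln C$ and $W\sim CL/2$. Let $G(x)=\ln\coth(|x|/2)$. The following inequality is proved in Appendix A.

**Lemma 5.3.** *Let $0<q<1$. If a probability measure $\nu$ on $\mathbb R$ satisfies $\int G(x-y)\,d\nu(x)\le\frac12\ln\frac1q$ for every real $y$, then $\int\cosh x\,d\nu(x)\ge\vartheta_4(q)^{-2}$.*

We use standard identities [15, Chapters 20 and 22]. For a modulus $k$, let $k'=\sqrt{1-k^2}$, let $\mathsf K$ and $\mathsf K'$ be the complete elliptic integrals, and let $q=e^{-\pi\mathsf K'/\mathsf K}$ be the nome. With $\vartheta_3(q)=\sum_jq^{j^2}$,
$$\frac{2\mathsf K}\pi=\vartheta_3(q)^2,\qquad\frac{2\mathsf Kk'}\pi=\vartheta_4(q)^2,\qquad\vartheta_3(q)\vartheta_4(q)=\vartheta_4(q^2)^2,\tag{12}$$
$$\operatorname{dn}(2\mathsf Kx)=\frac\pi{2\mathsf K}\sum_{j\in\mathbb Z}\operatorname{sech}(j\ln q)\,e^{2\pi ijx},\qquad\operatorname{dn}(z)\operatorname{dn}(z+\mathsf K)=k'.\tag{13}$$

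*Lower bound.* Apply Lemma 4.3 to optimal nodes. Let $\nu$ be the law of $h_f(u)$ for $u$ uniform on $[0,L]$. By (5),
$$J_n\ge(1-o(1))\int\cosh x\,d\nu(x).$$
For each $y$, apply Lemma 4.2 to $e^{-y}f\in\mathcal F_m$, and then use (9). This gives
$$\int G(x-y)\,d\nu(x)\le\pi^2d/L.$$
Lemma 5.3 therefore applies with $q=e^{-2\pi^2d/L}$, which tends to $e^{-2\pi^2\tau}$. This proves the lower bound.

*Upper bound.* Let $\Delta=(L+2\sqrt L)/(m-1)$, which tends to $2/\tau$. Set $\ln\mu_j=j\Delta-\sqrt L$ and
$$f(\lambda)=\sum_{j=0}^{m-1}\frac{2\sqrt{\mu_j}\,\lambda}{\lambda+\mu_j}\in\mathcal F_m.$$
Then $e^{h_f(u)}=\sum_{j=0}^{m-1}\operatorname{sech}\frac{u-\ln\mu_j}2$. On $[0,L]$ this differs by $O(e^{-\sqrt L/2})$ from $g(u+\sqrt L)$, where
$$g(u)=\sum_{j\in\mathbb Z}\operatorname{sech}\frac{u-j\Delta}2=\frac{2\pi}\Delta\sum_{j\in\mathbb Z}\operatorname{sech}\Big(\frac{2\pi^2j}\Delta\Big)e^{2\pi iju/\Delta}.$$
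The second equality is Poisson summation.

Both $g$ and $1/g$ are bounded and Lipschitz, uniformly for large $C$. Any such function $\Gamma$ satisfies $\sum_c\Gamma(\ln\lambda_c)/c=\frac12\int_0^L\Gamma+O(1)$. Hence $\Psi(f)$ equals, up to $o(1)$, the product of the means of $g$ and $1/g$ over a period.

By (13), $g$ is a multiple of $\operatorname{dn}(2\mathsf Ku/\Delta)$ with nome $q_1=e^{-2\pi^2/\Delta}$. The means of $\operatorname{dn}$ and $1/\operatorname{dn}$ are $\pi/(2\mathsf K)$ and $\pi/(2\mathsf Kk')$. By (12), their product is $\vartheta_4(q_1^2)^{-4}$, and $q_1^2\to e^{-2\pi^2\tau}$.

Since $J_n^2\le\Psi(f)$ by (4), the limit in (d) follows. The claim about $n(R,C)$ follows because $R_n$ is nonincreasing in $n$. $\square$

## 6. Evaluation

An operator may know only the range of the popularities. One set of nodes then serves every catalogue in that range, and only the scalar $\omega$ must be adjusted to fill the cache.

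**Proposition 6.1.** *Suppose that all request rates lie in $[\lambda_0,\kappa\lambda_0]$, where $\kappa>1$, and that*
$$Z=4\exp\Big(-\frac{4\pi^2(n-1)}{\ln(16\kappa)}\Big)<1.$$
*Then there are nodes, depending only on $n$ and the interval, with $X(v)\le(1+Z)/(1-Z)$.*

*Proof.* Scale so that $\lambda_0=1$. By [9, Corollary 3.2, the bound following it, and Theorem 3.3], there is a rational function $\rho$ of degree at most $d$ with $\rho(-s)=1/\rho(s)$ and $|\rho|^2\le Z$ on $[1,\sqrt\kappa]$. Such a function has the form $\pm\prod_z(s-z)/(s+z)$. Replacing roots by their moduli, as in Lemma 4.2, gives nodes with $E_v^2\le Z$ on $[0,\ln\kappa]$. $\square$

For $\kappa=10^6$, this gives $J_3^2<1.15$, $J_4^2<1.0128$ and $J_8^2<1+10^{-6}$.

For comparison, give all contents the reinforced counter of [1], with a common threshold $K$ and a common rate $\mu>\lambda_1$, as stability requires. Chebyshev's sum inequality gives $(\sum_c\lambda_c^{K+1})(\sum_c\lambda_c^{-K})\ge C\Lambda$. As in Theorem 4.4, the delay ratio is then at least $C\Lambda/W^2$.

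The table evaluates this lower bound, and the upper bound from (3) and Proposition 6.1, for three Zipf catalogues with $\kappa=10^6$.

| $\alpha$ | $C$ | $B$ | Stable reinforced counter, common parameters | Four-state hyperexponential TTL |
|---|---|---|---|---|
| $1$ | $10^6$ | $1000$ | $D/D^*\ge3.6$ | $D/D^*\le1.017$ |
| $1.5$ | $10^4$ | $10$ | $D/D^*\ge19$ | $D/D^*\le1.033$ |
| $2$ | $10^3$ | $1$ | $D/D^*\ge29$ | $D/D^*\le1.044$ |

## 7. Discussion

### 7.1 Joint Placement and Search

With a fixed custodian cost $\mathcal C$, the bang-bang search of [1] gives content $c$ the delay $(1-p_c)\min\{1/(\gamma p_c),\mathcal C\}$. If the custodian is preferable for some content, the mean delay is at least $(\lambda_C/\Lambda)(\mathcal C-1/\gamma)$. When this quantity exceeds $D_n$, optimizing the search times improves neither $D_n$ nor $D^*$, so our bounds also hold for the joint problem. We do not treat smaller custodian costs.

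### 7.2 Routers of Different Types

Suppose that a domain mixes router types with $n_1,\dots,n_k$ states, each meeting the budget. A walk that samples routers uniformly sees their average occupancy. Putting that average over a common denominator shows that it lies in $\mathcal F_m$ with $m=\sum_i(n_i-1)$. Every lower bound therefore remains valid with $n=m+1$.

### 7.3 Threats to Validity

The lower bounds depend on the rule of [1] that walks leave counters untouched. Path replication [2, 3] is not subject to them. They also count timer phases as memory, so deterministic timers and real-valued timestamps fall outside the model.

All results concern the stationary delay (1). They do not address small domains, several tiers or adaptation time. Theorem 4.4 covers every catalogue and budget, but we have not evaluated it for $\alpha>2$ or for saturated budgets.

## 8. Conclusion

In the single-domain, long-search model of [1], a shared TTL with a random timer rate is within one hop of the best shared counter with the same number of states. For large Zipf catalogues with $\alpha\le2$ and unsaturated budgets, it can replace per-content tuning at an arbitrarily small loss. The number of states it needs is bounded below $\alpha=1$. From $\alpha=1$ on, that number grows as $\ln^*C$, then $\ln\ln C$, then $\ln C$, and no shared counter improves the leading constants.

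## Appendix A. Proof of Lemma 5.3

For $t>0$, let $\sigma_t$ be the measure on $(-t,t)$ with density $(\sinh^2t-\sinh^2y)^{-1/2}$. Let $M_t$ be its mass, and define
$$U_t(x)=\int G(x-y)\,d\sigma_t(y).$$
The function $U_t$ is even and continuous, and it vanishes at infinity.

We have $G'(x)=-1/\sinh x$. For $|x|\ne t$, the substitution $\xi=\tanh y$ gives
$$U_t'(x)=-\frac1{\cosh x\cosh t}\ \mathrm{p.v.}\!\int_{-\tanh t}^{\tanh t}\frac{d\xi}{(\tanh x-\xi)\sqrt{\tanh^2t-\xi^2}}.$$
This classical arcsine integral equals $0$ for $|x|<t$, and $\pi/\sqrt{\tanh^2x-\tanh^2t}$ for $x>t$. Hence
$$U_t(x)=\pi\int_{\max(|x|,t)}^\infty\frac{dy}{\sqrt{\sinh^2y-\sinh^2t}}.$$
In particular, $U_t$ equals its maximum $V_t$ throughout $[-t,t]$. Exchanging the order of integration shows that
$$\frac1\pi\int_0^\infty\big(V_t-U_t(x)\big)\sinh t\cosh t\,dt=\int_0^{|x|}\sinh y\,dy=\cosh x-1.\tag{A.1}$$

Let $k$ be the modulus with nome $q$, and define $a$ by $\tanh a=k$. The same substitution gives
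$$M_a=2k'\!\int_0^k\!\frac{d\xi}{\sqrt{(1-\xi^2)(k^2-\xi^2)}}=2k'\mathsf K,\qquad V_a=\pi k'\!\int_k^1\!\frac{d\xi}{\sqrt{(1-\xi^2)(\xi^2-k^2)}}=\pi k'\mathsf K'.$$
Thus $V_a/M_a=\frac12\ln\frac1q$. The bound $U_t\le V_t$, the hypothesis on $\nu$ and Tonelli's theorem yield
$$\int U_t\,d\nu\le\min\{V_t,\ M_tV_a/M_a\}.$$

Now consider the probability measure $\nu_a=\sigma_a/M_a$. For $t\ge a$, we have $\int U_t\,d\nu_a=V_t$. For $t\le a$, the symmetry of $G$ gives
$$\int U_t\,d\nu_a=\frac1{M_a}\int U_a\,d\sigma_t=\frac{M_tV_a}{M_a}.$$
So $\int U_t\,d\nu\le\int U_t\,d\nu_a$ for every $t$. By (A.1) and (12),
$$\int\cosh x\,d\nu\ge\int\cosh x\,d\nu_a=\frac\pi{M_a}=\vartheta_4(q)^{-2}.\qquad\square$$
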